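# An elementary proof of the finite-sample Grassmann confidence ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gokavarapu, Gosala, Muthu, Pasalapudi and Kapakayala (2026) give an explicit confidence ball for the leading population eigenspace of a Bernoulli graph observed once. Their proof cites the Davis–Kahan theorem and the matrix Bernstein inequality, whose constants come from Lieb's concavity theorem. We prove the same statement using none of these results. Walks are sorted by which of their steps share an edge. Each new edge costs at most one row variance, and a repeated edge leaves no choice, so the trace exponential is bounded by a scalar series. A single eigenvector of the difference of two projectors then turns the norm bound into a subspace bound. The argument needs only the spectral theorem, Markov's inequality and the exponential series. It applies to every graph size, probability matrix and confidence level, with no loss in any constant.

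*Key words:* confidence regions; spectral clustering; inhomogeneous random graph; trace method; set partitions.

**AMS Subject Classifications:** 62G15; 60B20; 05C80; 15A18.

## 1. Introduction

A statistician draws a ball around the leading eigenspace of an adjacency matrix and announces that it contains the population eigenspace with 95% confidence. A reader can recompute the radius in a minute. Checking why that radius is valid takes much longer, because its constants are inherited from general theorems of matrix analysis. We ask how much of that theory the guarantee needs.

The guarantee in question is Theorem 3 of Gokavarapu et al. (2026), the main coverage theorem of that paper and the basis of its observable and clustering certificates. A proof has two tasks. It must bound the operator norm of the noise with the stated constants, however sparse or uneven the graph. It must also convert that bound into a distance between subspaces, using only the population gap.

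The inequalities involved are known. What we offer is a short, complete derivation in three steps:

(i) a one-step induction bounds the total weight of walks with a given pattern of repeated edges;

(ii) summing over patterns gives the operator quantile; and

(iii) evaluating the noise on one pair of vectors gives the subspace bound.

The main saving is in (i) and (ii), which replace matrix concentration theory. No result cited in this paper is used in a proof.

### 1.1. Relation to existing proofs

Four lines of work are relevant. First, the matrix Bernstein inequality of Tropp (2012) supplies the required constants. Its proof, including the recent account in Tropp (2026, Section 2), uses the concavity theorem of Lieb (1973), operator monotonicity of the logarithm and monotonicity of the trace exponential.

Second, some matrix Bernstein inequalities avoid Lieb's theorem. Oliveira (2009) uses the Golden–Thompson inequality. Mackey et al. (2014, Corollary 5.2) use exchangeable pairs and a mean value trace inequality. Both bounds have larger constants, so they do not yield the stated radius.

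Third, the closest antecedent of our argument is the trace method of Füredi and Komlós (1981), as adapted to unequal variances by Lu and Peng (2013) and Bandeira and van Handel (2016). Our reduction to weighted walks is the one in equations (7)–(9) of Lu and Peng. Summing out one row of variances at a time appears in their Lemma 1 and in Lemma 2.5 of Bandeira and van Handel. Those authors classify walks by repeated *vertices*. They then need either the enumeration bound of Vu (2007) or a norm bound for a Gaussian comparison matrix. We classify walks by repeated *edges*, and the resulting sum has a closed form. Bounding each pattern separately is also the idea behind the pair-partition proof of the noncommutative Khintchine inequality (Buchholz, 2001). We know of no earlier derivation of the present quantile from edge patterns.

Fourth, our subspace inequality is a familiar consequence of the theorem of Davis and Kahan (1970) and Weyl's inequality; see Chen et al. (2021, Section 2.3). We prove the required case directly from one pair of principal vectors. Such pairs belong to the classical geometry of two subspaces (Halmos, 1969).

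**Table 1: Routes to a bound on the operator norm of the noise.**

| Route | Main input | Outcome |
|---|---|---|
| Matrix Bernstein | Lieb's concavity theorem | Required quantile |
| Golden–Thompson or exchangeable pairs | Trace inequalities | Larger constants |
| Vertex patterns, enumerated | Encoding of walks | Sharper rate, once the variance envelope is at least of order $\log^4 n$ |
| Vertex patterns, compared | Gaussian comparison and concentration | Sharper rate, different constants |
| Edge patterns (this paper) | Multinomial coefficients | Required quantile |

## 2. Model, walks and the operator quantile

### 2.1. Model and notation

Fix $1\le k<n$ and $\alpha\in(0,1)$. Let $P\in[0,1]^{n\times n}$ be symmetric with zero diagonal. The adjacency matrix $A$ is also symmetric with zero diagonal, and its entries $A_{ij}\sim\operatorname{Bernoulli}(P_{ij})$, $i<j$, are independent. Put

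$$
W=A-P,\qquad \sigma_{ij}^2=\mathbb E W_{ij}^2=P_{ij}(1-P_{ij}),\qquad v=v(P)=\max_i\sum_{j\ne i}\sigma_{ij}^2. \tag{2.1}
$$

Thus $\mathbb EW_{ij}=0$ and $|W_{ij}|\le1$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

Eigenvalues of a symmetric matrix $M$ are listed in decreasing order, and $g_k(M)=\lambda_k(M)-\lambda_{k+1}(M)$. The columns of $U_\star$ and $\widehat U$ are orthonormal eigenvectors for the $k$ largest eigenvalues of $P$ and $A$, with ties broken arbitrarily. We identify such a matrix with its column space in the Grassmannian $\operatorname{Gr}(k,n)$ and use the metric

$$
d_{\rm Gr}(U,V)=\|UU^\top-VV^\top\|. \tag{2.2}
$$

On unit vectors the quadratic form of a projector lies in $[0,1]$, so $d_{\rm Gr}\le1$.

With $x=\log(2n/\alpha)$, define

$$
q_{n,\alpha}(\bar v)=\sqrt{2\bar vx}+\frac{2x}{3},\qquad q^\circ_{n,\alpha}(\bar v)=\sqrt{2\bar vx}+\frac x3. \tag{2.3}
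$$

The first is the quantile of Gokavarapu et al. The second is smaller and is the one our calculation produces.

### 2.2. Walks with a given edge pattern

A *walk* of length $\ell\ge0$ is a sequence $(i_0,\dots,i_\ell)$ in $\{1,\dots,n\}$ whose consecutive terms differ. It need not be closed. Step $t$ uses the unordered edge $e_t=\{i_{t-1},i_t\}$.

The *pattern* of the walk is the partition of $\{1,\dots,\ell\}$ in which two steps share a block exactly when they use the same edge. Its *weight* is the product of $\sigma_e^2$ over its distinct edges. For example, $(1,2,1,3,1,2)$ has blocks $\{1,2,5\}$ and $\{3,4\}$, and weight $\sigma_{12}^2\sigma_{13}^2$.

**Lemma 1 (Weight of a pattern):** Let $\pi$ be a partition of $\{1,\dots,\ell\}$ into $b$ blocks. The walks with pattern $\pi$ have total weight at most $nv^b$.

**Proof:** We use induction on $\ell$. For $\ell=0$ there are $n$ walks, each of weight one. For $\ell\ge1$, delete $\ell$ from $\pi$ to obtain $\pi'$. Every walk with pattern $\pi$ extends a walk $(i_0,\dots,i_{\ell-1})$ with pattern $\pi'$. Fix this shorter walk.

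If $\{\ell\}$ is a block of $\pi$, then $\pi'$ has $b-1$ blocks and the last edge is new. A step to $j$ multiplies the weight by $\sigma^2_{i_{\ell-1}j}$, and these factors sum to at most $v$.

Otherwise $\pi'$ has $b$ blocks, and $\pi$ specifies which earlier edge the last step must use. There is at most one such step from $i_{\ell-1}$, and it leaves the weight unchanged.

In both cases the bound for $\pi'$ gives the bound for $\pi$. $\square$

### 2.3. Summation over patterns

**Lemma 2 (Trace exponential):** For $\theta\ge0$ and either choice of sign,

$$
\mathbb E\operatorname{tr}e^{\pm\theta W}\le n\exp\{v(e^\theta-1-\theta)\}. \tag{2.4}
$$

**Proof:** The trace of $W^\ell$ is the sum of $W_{e_1}\cdots W_{e_\ell}$ over walks with $i_\ell=i_0$. By independence, a walk that uses each of its edges $e$ exactly $m_e$ times has expected contribution $\prod_e\mathbb EW_e^{m_e}$. This vanishes if some $m_e=1$. Otherwise its absolute value is at most the weight of the walk, because $|W_e|\le1$. Lemma 1 therefore gives

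$$
|\mathbb E\operatorname{tr}W^\ell|\le n\sum_{b\ge0}N(\ell,b)\,v^b,
$$

where $N(\ell,b)$ counts the partitions of $\{1,\dots,\ell\}$ into $b$ blocks of size at least two, and $N(0,0)=1$. Ordering the blocks shows that

$$
N(\ell,b)=\frac1{b!}\sum_{\substack{m_1+\dots+m_b=\ell\\ m_1,\dots,m_b\ge2}}\frac{\ell!}{m_1!\cdots m_b!}.
$$

Since $W$ takes finitely many values, we may take expectations term by term in the exponential series. Rearranging nonnegative terms then gives

$$
\mathbb E\operatorname{tr}e^{\pm\theta W}
\le n\sum_{\ell,b\ge0}\frac{\theta^\ell}{\ell!}N(\ell,b)\,v^b
=n\sum_{b\ge0}\frac{v^b}{b!}\Bigl(\sum_{m\ge2}\frac{\theta^m}{m!}\Bigr)^{b},
$$

which is (2.4). $\square$

The right side of (2.4) is $n$ times the moment generating function of a centred Poisson variable, as in the scalar inequality of Bennett (1962). The next step is the usual scalar inversion (Boucheron et al., 2013, Section 2.4).

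**Lemma 3 (Operator quantile):** If $v\le\bar v$ for a deterministic $\bar v$, then

$$
\mathbb P\{\|W\|\le q^\circ_{n,\alpha}(\bar v)\}\ge1-\alpha. \tag{2.5}
$$

**Proof:** If $\bar v=0$, then $W=0$ almost surely. Otherwise write $\bar v=2a^2x$ with $a>0$, so that $q^\circ:=q^\circ_{n,\alpha}(\bar v)=(2a+\frac13)x$. Take $\theta=1/(a+\frac13)\in(0,3)$, for which $1-\theta/3=a\theta$. Since $m!\ge2\cdot3^{m-2}$ for $m\ge2$,

$$
v(e^\theta-1-\theta)\le\frac{\bar v\,\theta^2}{2(1-\theta/3)}=\theta ax=\theta q^\circ-x.
$$

One of $\pm\|W\|$ is an eigenvalue of $W$, so $e^{\theta\|W\|}\le\operatorname{tr}e^{\theta W}+\operatorname{tr}e^{-\theta W}$. By Markov's inequality and Lemma 2,

$$
\mathbb P\{\|W\|>q^\circ\}\le e^{-\theta q^\circ}\cdot2n\,e^{\theta q^\circ-x}=\alpha.\qquad\square
$$

## 3. Eigenspace certificates at finite $n$

### 3.1. A bound from one eigenvector

The next lemma is deterministic. It holds for any two real symmetric matrices $P$ and $A$.

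**Lemma 4 (Projector bound):** Let $\varepsilon=\|A-P\|$ and $s=d_{\rm Gr}(U_\star,\widehat U)$. Then

$$
s\,g_k(P)\le(1+s)\,\varepsilon\le2\varepsilon. \tag{3.1}
$$

**Proof:** Write $\Pi=U_\star U_\star^\top$ and $\widehat\Pi=\widehat U\widehat U^\top$, and assume $s>0$. Passing from $(P,A,k)$ to $(-P,-A,n-k)$, with the complementary projectors, reverses the sign of $\Pi-\widehat\Pi$ and preserves $s$, $\varepsilon$ and the gap. We may therefore assume that $(\Pi-\widehat\Pi)z=sz$ for some $z\ne0$.

Put $u=\Pi z$ and $y=(I-\widehat\Pi)z$, so that $u+y=(1+s)z$. Applying $\Pi$ and $I-\widehat\Pi$ to this identity gives

$$
\Pi y=su,\qquad (I-\widehat\Pi)u=sy. \tag{3.2}
$$

Hence $s\|u\|^2=u^\top y=s\|y\|^2$. As $u+y\ne0$, we can scale $z$ so that $u$ and $y$ are unit vectors.

The vectors $u$ and $Pu$ lie in the range of $\Pi$, while $y$ and $Ay$ lie in the range of $I-\widehat\Pi$. By (3.2),

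$$
\varepsilon\ge y^\top(P-A)u=s\,(u^\top Pu-y^\top Ay)\ge s\,\{\lambda_k(P)-\lambda_{k+1}(A)\}. \tag{3.3}
$$

Finally, the span of the first $k+1$ eigenvectors of $A$ and the $(n-k)$-dimensional kernel of $\Pi$ share a unit vector $w$. Thus

$$
\lambda_{k+1}(A)\le w^\top Aw\le w^\top Pw+\varepsilon\le\lambda_{k+1}(P)+\varepsilon.
$$

Substitution in (3.3) gives $\varepsilon\ge s\{g_k(P)-\varepsilon\}$. Together with $s\le1$, this is (3.1). $\square$

### 3.2. The confidence ball

**Theorem 5 (Gokavarapu et al., 2026, Theorem 3):** Let $\bar v$ and $\underline g$ be deterministic numbers with $v(P)\le\bar v$ and $g_k(P)\ge\underline g>0$. Set

$$
r_{\rm raw}=\frac{2q_{n,\alpha}(\bar v)}{\underline g},\qquad r=\min\{1,r_{\rm raw}\},\qquad
\mathcal C_{n,\alpha}=\{U\in\operatorname{Gr}(k,n):d_{\rm Gr}(U,\widehat U)\le r\}.
$$

Then

$$
\mathbb P\{U_\star\in\mathcal C_{n,\alpha}\}\ge1-\alpha. \tag{3.4}
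$$

The ball is informative, meaning a proper subset of $\operatorname{Gr}(k,n)$, if and only if $r_{\rm raw}<1$.

**Proof:** By Lemma 3, with probability at least $1-\alpha$ we have $\|A-P\|\le q^\circ_{n,\alpha}(\bar v)\le q_{n,\alpha}(\bar v)$. Lemma 4 then gives $d_{\rm Gr}(U_\star,\widehat U)\le r_{\rm raw}$. No distance exceeds one, so (3.4) follows, and the ball is the whole space when $r_{\rm raw}\ge1$.

Now replace one column of $\widehat U$ by a unit vector orthogonal to all its columns. The resulting subspace is at distance one from $\widehat U$, so it lies outside the ball when $r_{\rm raw}<1$. $\square$

This completes the proof of the main theorem. The remaining statements are by-products.

**Remark 6:** Write $q^\circ=q^\circ_{n,\alpha}(\bar v)$. If $\underline g>2q^\circ$, the first inequality in (3.1) gives the same coverage with the smaller radius

$$
r^\circ=\frac{q^\circ}{\underline g-q^\circ}. \tag{3.5}
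$$

### 3.3. A radius computed from the graph alone

Let $\alpha=\alpha_d+\alpha_q$ with both parts positive. Put $D_i=\sum_jA_{ij}$ and $x_d=\log(n/\alpha_d)$. We take from Gokavarapu et al. the degree envelope

$$
\bar d=\min\Bigl\{n-1,\ \max_i\bigl(\sqrt{x_d/2}+\sqrt{D_i+x_d/2}\bigr)^2\Bigr\},
$$

together with the Chernoff argument for it, which is written out below.

**Corollary 7 (Observable ball):** Let $q=q_{n,\alpha_q}(\bar d)$. With probability at least $1-\alpha$,

$$
g_k(A)\,d_{\rm Gr}(U_\star,\widehat U)\le2q. \tag{3.6}
$$

**Proof:** Let $\mu_i=\mathbb ED_i$. For $t\ge0$, independence gives

$$
\mathbb Ee^{t(\mu_i-D_i)}\le\exp\{\mu_i(e^{-t}-1+t)\}\le e^{\mu_it^2/2}.
$$

If $\mu_i>0$, Markov's inequality with $t=\sqrt{2x_d/\mu_i}$ shows that the event $\mu_i-D_i>\sqrt{2\mu_ix_d}$ has probability at most $\alpha_d/n$. If $\mu_i=0$, that event is empty. Outside these $n$ events, $(\sqrt{\mu_i}-\sqrt{x_d/2})^2\le D_i+x_d/2$ for all $i$, and hence $v\le\max_i\mu_i\le\bar d$.

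Apply Lemma 3 at level $\alpha_q$ with $\bar v=v$. The quantile increases with its argument, so a union bound gives $\|A-P\|\le q$ with probability at least $1-\alpha$. Now use Lemma 4 with $A$ and $P$ interchanged. $\square$

Corollary 5 of Gokavarapu et al. uses the radius $2q/\{g_k(A)-2q\}$, capped at one, when the denominator is positive. The radius $2q/g_k(A)$ from (3.6) is smaller, so that corollary follows as well.

## 4. A two-block example

Take two blocks of $1000$ vertices, with edge probability $0.30$ within blocks and $0.10$ between them, and let $k=2$ and $\alpha=0.05$. Then $v=299.79$, $g_2(P)=200$ and $x\approx11.290$.

With exact envelopes, (2.3) gives $q\approx89.80$ and $r\approx0.898$, the value tabulated by Gokavarapu et al. It also gives $q^\circ\approx86.04$, so that $r^\circ\approx0.755$. The classical inequalities yield this gain too when applied carefully. The example shows that the elementary route gives up no numerical accuracy.

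## 5. Discussion

Two features account for the brevity of the proof.

First, each independent variable occupies a single edge. A general matrix inequality must control products of arbitrary noncommuting summands in every order. Here the current vertex and a prescribed edge determine the next vertex, so the way repeated edges interleave never has to be examined.

Second, Lemma 1 deliberately overcounts. It does not ask whether a walk closes, or whether a partition is the pattern of any walk. Exploiting such constraints is the hard part of the sharper trace estimates. Ignoring them leaves exactly the scalar Bennett bound, which is all the confidence ball requires.

### 5.1. Scope of the argument

Lemmas 1–3 use only that the entries above the diagonal are independent, centred and bounded by one. They extend to weighted graphs with these properties, since boundedness again justifies termwise expectation. They do not prove the matrix Bernstein inequality for arbitrary independent matrix summands, and they retain the factor $\sqrt{\log n}$ that finer methods remove for dense graphs.

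The clustering and Katz certificates of Gokavarapu et al. follow from the confidence ball and the operator quantile by deterministic arguments, which we have not altered. Theorem 5 and Lemma 3 can serve as their inputs, so those certificates also become independent of Lieb's theorem.

## 6. Conclusion

The Grassmann confidence ball follows, with its original hypotheses and constants, from an induction on walks, a scalar series and an identity for two vectors. A reader who wishes to audit the certificate can check every step with undergraduate linear algebra and probability.
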